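# A SQUARE-ROOT LAW FOR THE MEMORY OF LOCAL OPTIMIZERS IN NON-SMOOTH NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard dimension-free methods for non-smooth non-convex optimization, including those with compressed gradients, keep a $d$-dimensional buffer besides the parameters. We determine how the query complexity grows with $d/S$ when this buffer is cut to $S$ bits. Our optimizers observe gradients, modify the parameters without reading them, and have free access to a random tape. They are *local*: every query lies within distance $\delta$ of the span of the past gradients. Let $L$ be the Lipschitz constant, $G^2$ the second moment of the stochastic gradients, and $\Delta\ge L\delta$ the initial gap. First, for $\tilde\Omega(L^2/\epsilon^2)\le S\le d$, we give a method that finds a $(\delta,\epsilon)$-stationary point with $\tilde O(\sqrt{d/S}\,\Delta LG^2\delta^{-1}\epsilon^{-4})$ queries. It uses sketches to *sample* a Gaussian centered at the momentum, without ever reconstructing the momentum. Second, we prove that every local optimizer needs $\tilde\Omega(\sqrt{d/S}\,\Delta G^2\delta^{-1}\epsilon^{-3})$ queries, provided that $d$ is large, $S$ is at most a small constant fraction of $d$, and $L/\epsilon$ is at least polylogarithmic. The factor $\sqrt{d/S}$ is necessary even with exact gradients. Up to logarithms, the two bounds differ only by the factor $L/\epsilon$, so the dependence on $d$, $S$, $\Delta$, $\delta$ and $G$ is tight.

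## 1 INTRODUCTION

We study the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x), \tag{1}$$

where $f$ is Lipschitz, possibly neither smooth nor convex, and accessible through stochastic gradients. The goal is a $(\delta,\epsilon)$-stationary point (Zhang et al., 2020). The online-to-non-convex (O2NC) conversion finds one with $O(\delta^{-1}\epsilon^{-3})$ queries, which is optimal (Cutkosky et al., 2023).

Anonymous (2026) recently extended this guarantee to sign-based and other compressed gradients, at the price of a factor that depends on the compressor. Their method compresses the messages but not the optimizer. SignSGD (Bernstein et al., 2018) remembers nothing between steps, whereas their method stores two full vectors: an error-feedback residual and a sum of past messages. Smooth and convex problems do not need such buffers, since plain SGD already has dimension-free rates for both. For (1), the standard stateless method is SGD with randomized smoothing, whose guarantee is $O(\sqrt d\,\delta^{-1}\epsilon^{-4})$. This leaves a wide range unexplored: *how many queries are needed when the optimizer keeps only $S\ll d$ bits?*

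We show that the price is $\sqrt{d/S}$ for local optimizers, as defined in Section 3.

For the upper bound, we develop Sampled-Momentum O2NC (SM-O2NC). A sketch of $S\ll d$ bits cannot reconstruct the momentum. It can, however, drive a rejection sampler whose output is almost exactly a Gaussian centered at the momentum. The error of the sketch then becomes the noise of randomized smoothing. Once $S\ge\tilde\Omega(L^2/\epsilon^2)$, this improves the stateless guarantee by a factor of $\tilde\Omega(\sqrt S)$.

For the lower bound, we construct a function that punishes long steps. Its gradient contains a large fresh component that encodes the current position. An optimizer with little memory cannot filter this component out, so each step writes it into the parameters. The function reads it back and hides the useful directions for a time proportional to the length of the step. When $d$ is large and $L/\epsilon$ is at least polylogarithmic, this forces the slowdown $\tilde\Omega(\sqrt{d/S})$, even with exact gradients.

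In the common range of the two theorems, the bounds are within a factor $\tilde O(L/\epsilon)$ of each other. In particular, when $L/\epsilon$ is polylogarithmic, the optimal complexity is $\tilde\Theta(\sqrt{d/S}\,\Delta G^2\delta^{-1}\epsilon^{-3})$. We do not remove the factor $L/\epsilon$ in general.

## 2 RELATED WORK

Zhang et al. (2020) gave the first finite-time guarantees for $(\delta,\epsilon)$-stationarity. Cutkosky et al. (2023) obtained the optimal stochastic rate, and Kornowski (2026) proved a matching lower bound for exact gradients. Zhang & Cutkosky (2024) and Ahn et al. (2025) connected O2NC to momentum and to iterate averaging. The sign-based variants of Anonymous (2026) and Yu et al. (2026) also keep full-dimensional buffers.

The stateless rate quoted above follows by combining randomized smoothing (Lin et al., 2022) with the analysis of Ghadimi & Lan (2013). Kornowski & Shamir (2022) showed that gradient descent on a smoothed function can need a dimension-dependent number of steps. Their result concerns one algorithm and stationarity of the smoothed function. Jordan et al. (2023) proved dimension-dependent lower bounds for deterministic algorithms.

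Sketched and low-rank optimizer states are used in practice (Spring et al., 2019; Zhao et al., 2024). Memory–query trade-offs are known for convex optimization (Marsden et al., 2022; Menart et al., 2026), where the relevant range is between $d$ and $d^2$ bits. We know of no published trade-off for problem (1).

We borrow several tools. Hegazy et al. (2023) observed that compression with exactly Gaussian error acts as randomized smoothing. Our sampler combines rejection sampling from shared randomness (Harsha et al., 2010) with Gaussian likelihood ratios, which Carmon et al. (2023) used to estimate gradients at nearby points. We also use seeded perturbations (Malladi et al., 2023) and dyadic aggregation (Dwork et al., 2010). The lower bound uses random rotations and rarely informative oracles (Arjevani et al., 2023), and a fine oscillation of the kind used for differential inclusions (Dacorogna & Marcellini, 1999).

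## 3 TECHNICAL BACKGROUND

**Notation.** The norm $\|\cdot\|$ is Euclidean, the initial point is $\mathbf 0$, and $\epsilon\le L\le G$. We write $\ell=\log(2+dG/\epsilon+\Delta/(\delta\epsilon))$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ell$, and $C$ is a sufficiently large absolute constant.

**Assumption 1** The function $f$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.

**Assumption 2** At a point $\mathbf x$ where $f$ is differentiable, the oracle uses a fresh sample to return $\mathbf g$ with $\mathbb E[\mathbf g]=\nabla f(\mathbf x)$ and $\mathbb E\|\mathbf g\|^2\le G^2$.

**Definition 1** The Goldstein subdifferential $\partial_\delta f(\mathbf x)$ is the convex hull of the Clarke subgradients at points within distance $\delta$ of $\mathbf x$. The point $\mathbf x$ is $(\delta,\epsilon)$-stationary if $\partial_\delta f(\mathbf x)$ contains a vector of norm at most $\epsilon$.

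**Definition 2** An *$S$-bit optimizer* has a state $\mathsf s_t\in\{0,1\}^S$ and a read-only random tape $\mathcal R$. It starts at $\mathbf x_0=\mathbf 0$. On receiving the answer $\mathbf g_t$ at $\mathbf x_t$, it computes

$$(\mathbf x_{t+1}-\mathbf x_t,\ \mathsf s_{t+1})=\Phi_t(\mathsf s_t,\mathbf g_t,\mathcal R),$$

where the maps $\Phi_t$ are measurable and otherwise arbitrary. It is *$\rho$-local* if, for every sequence of answers, $\mathbf x_t$ lies within distance $\rho$ of $\operatorname{span}\{\mathbf g_0,\dots,\mathbf g_{t-1}\}$.

Only information carried between steps is charged. The optimizer cannot read $\mathbf x_t$, since it could otherwise store anything in the low-order digits. Plain, clipped and normalized SGD are $0$-local with $S=0$. Smoothing over a ball of radius $\delta$ makes them $\delta$-local, still with $S=0$, because each perturbation can be regenerated from the tape and removed.

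## 4 MAIN RESULTS

We present the algorithm first and the lower bound second. All proofs are in Appendix B.

### 4.1 Sampled Momentum

We write the momentum iterate as $\mathbf z+\mathbf c$. The *anchor* $\mathbf z$ takes plain SGD steps, so it can live in the parameters. The *lag* $\mathbf c$ is a discounted sum of recent gradients, which we cannot afford to store.

To estimate a smoothed gradient at $\mathbf z+\mathbf c$, it is enough to add a sample of $\mathcal N(\mathbf c,\sigma_0^2I)$ to the anchor. Algorithm 1 draws this sample from inner products of $\mathbf c$ with *probes*, which are independent standard Gaussian vectors on the tape. These inner products can be accumulated as the gradients arrive.

---

**Algorithm 1** Sample$(\mathbf c)$

1. Take $6k$ fresh probes $\mathbf Z_i$.
2. Accept each independently with probability $\min\{1,\exp(\langle\mathbf Z_i,\mathbf c\rangle/(\sigma_0\sqrt k)-1)\}$.
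3. **Return** $\sigma_0/\sqrt k$ times the sum of the first $k$ accepted probes, or $\mathbf 0$ if there are fewer.

---

Two difficulties remain. The sampler needs $\|\mathbf c\|\le r$ for a radius $r$, and the projection in O2NC is unavailable because a step of the anchor cannot be taken back. We instead discard gradients at random, more often when $\|\mathbf c\|$ is large. In addition, there is no buffer in which to accumulate a mini-batch. We therefore apply each gradient immediately and cancel its effect on the later queries of the batch by further calls to Algorithm 1.

Let $q=\lceil C_0\ell\rceil$ for a large constant $C_0$, let $\epsilon'=\epsilon/1000$, and let $B$ be the least power of two with $B\ge G^2/L^2$. Set

$$\kappa=\Big\lfloor\frac{S\epsilon^2}{q^7L^2}\Big\rfloor,\quad k=q\kappa,\quad \sigma=\frac{\delta}{q\sqrt d},\quad \sigma_0=\frac{\sigma}{\sqrt q},\quad r=\sigma_0\sqrt\kappa,$$

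$$T=\Big\lceil\frac{q^3L^2}{\epsilon^2}\Big\rceil,\quad \tau=\frac{r}{\epsilon\sqrt q},\quad \gamma=\frac\tau T,\quad M=T\Big\lceil\frac{\Delta+L\delta}{\tau\epsilon'^2}\Big\rceil .$$

Let $\mathcal D_j$ be the partition of $\{1,\dots,j-1\}$ into maximal dyadic intervals.

---

**Algorithm 2** Sampled-Momentum O2NC (SM-O2NC)

Set $\mathbf z=\mathbf c_1=\mathbf 0$ and draw $m_0$ uniformly from $\{1,\dots,M\}$. **For** $m=1,\dots,m_0-1$:

1. Using $2q$ fresh probes, set $W_m=1$ with probability $\exp(-\sum_i\langle\mathbf Z_i,\mathbf c_m\rangle^2/(2r^2))$, and $W_m=0$ otherwise.
2. Draw $\theta_m$ uniformly from $[0,1]$ and set $\hat{\mathbf c}=\text{Sample}((1-\theta_m/T)\mathbf c_m)$.
3. **For** $j=1,\dots,B$:
   - With a fresh probe $\mathbf Z$, query $\mathbf z+\hat{\mathbf c}+\sum_{I\in\mathcal D_j}\hat{\mathbf c}_I+\sigma_0\sqrt{q-1-|\mathcal D_j|}\,\mathbf Z$.
   - Let $\mathbf g_j$ be the answer, replaced by $\mathbf 0$ if its norm exceeds $G^2/\epsilon'$.
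   - Update $\mathbf z\leftarrow\mathbf z-(\gamma W_m/B)\,\mathbf g_j$.
   - For each dyadic interval $I$ ending at $j$, set $\hat{\mathbf c}_I=\text{Sample}\big((\gamma W_m/B)\sum_{i\in I}\mathbf g_i\big)$.
4. Set $\bar{\mathbf g}_m=\frac1B\sum_j\mathbf g_j$ and $\mathbf c_{m+1}=(1-1/T)\mathbf c_m+\gamma W_m\bar{\mathbf g}_m$.

**Return** $\mathbf z$.

---

**Theorem 1** *Suppose that $C\ell^7L^2/\epsilon^2\le S\le d$. Under Assumptions 1 and 2, SM-O2NC has an implementation as a $\delta$-local $S$-bit optimizer whose last iterate is $(\delta,\epsilon)$-stationary with probability at least $3/4$. Its number of queries is*

$$\tilde O\left(\sqrt{\frac dS}\cdot\frac{(\Delta+L\delta)\,LG^2}{\delta\epsilon^4}\right).$$

**Remark 1** With only $S=\tilde\Theta(L^2/\epsilon^2)$ bits, the rate is $\tilde O(\sqrt d\,\delta^{-1}\epsilon^{-3})$. This already has the optimal dependence on $\delta$ and $\epsilon$.

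### 4.2 Lower Bound

**Theorem 2** *Let $\rho>0$, $0\le S\le d/C$, $L\ge C\ell^5\epsilon$ and $\Delta\ge C\ell\delta\epsilon$. Suppose that*

$$Q:=\min\left\{d,\ \frac{\Delta}{\rho\epsilon}\sqrt{\frac d{S+1}}\right\}\ge C\ell^5 .$$

*Fix a $\rho$-local $S$-bit optimizer. In each of the following cases there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $3/4$, no point in the convex hull of $\mathbf x_0,\dots,\mathbf x_N$ is $(\delta,\epsilon)$-stationary:*

*(a) the oracle returns exact gradients, and $N\le Q/(C\ell^5)$;*

*(b) the oracle returns gradients of Lipschitz sample functions, and $N\le QG^2/(C\ell^{15}\epsilon^2)$.*

Taking $\rho=\delta$ in Theorem 2 and combining it with Theorem 1 gives the trade-off.

**Corollary 3** *Suppose that $L\ge C\ell^5\epsilon$, $\ L\delta\le\Delta\le\delta\epsilon\sqrt{dS}$ and $C\ell^7L^2/\epsilon^2\le S\le d/C$. Let $N^*$ be the least number of queries with which a $\delta$-local $S$-bit optimizer succeeds with probability at least $1/2$ on every instance. Then*

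$$\tilde\Omega\left(\sqrt{\frac dS}\cdot\frac{\Delta G^2}{\delta\epsilon^3}\right)\le N^*\le\tilde O\left(\frac L\epsilon\cdot\sqrt{\frac dS}\cdot\frac{\Delta G^2}{\delta\epsilon^3}\right).$$

**Remark 2** Sign updates leave the span of the gradients. However, any optimizer with steps of length at most $D$ is $ND$-local during its first $N$ steps. Under the conditions on $S$, $L$ and $\Delta$ in Theorem 2, it therefore needs $\tilde\Omega(\min\{d,(\Delta/(D\epsilon))^{1/2}(d/(S+1))^{1/4}\})$ exact gradients. This covers stateless sign, stochastic-sign and sparsified updates of bounded length.

## 5 CONCLUSION

In the range of Corollary 3, a local optimizer with $S$ bits of state pays a factor $\sqrt{d/S}$ over O2NC, up to logarithms and one factor of $L/\epsilon$. Sampling around the momentum attains this trade-off, and its dependence on $d/S$ cannot be improved even with exact gradients.

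## A LIMITATIONS AND FUTURE WORK

First, the exact dependence on $L/\epsilon$ remains open. Second, the lower bound weakens as $\rho$ grows, and it does not cover optimizers that perturb arbitrarily far or observe function values. Third, we have not optimized the logarithms, and we charge neither for the random tape nor for computation within a step.

## B PROOF OF THEOREMS

The two subsections use separate notation.

### B.1 Proof of Theorem 1

Call a quantity *negligible* if it is at most $e^{-q/8}$ times a fixed polynomial in $e^\ell$ and $q$. The numbers $d,k,T,B,M$ are bounded by such polynomials. For large $C_0$, all negligible probabilities below therefore sum to less than $0.01$.

**Lemma 1** *If $\|\mathbf c\|\le r$, the output of Algorithm 1 is within negligible total variation distance of $\mathcal N(\mathbf c,\sigma_0^2I)$.*

*Proof.* Put $\mathbf c'=\mathbf c/(\sigma_0\sqrt k)$, so that $\|\mathbf c'\|^2\le1/q$. With $\varphi$ the standard Gaussian density,

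$$\varphi(\mathbf Z)\min\{1,e^{\langle\mathbf Z,\mathbf c'\rangle-1}\}=e^{\|\mathbf c'\|^2/2-1}\,\varphi(\mathbf Z-\mathbf c')\min\{1,e^{1-\langle\mathbf Z,\mathbf c'\rangle}\}.$$

Under $\mathcal N(\mathbf c',I)$, the last factor equals $1$ except with probability $e^{-q/8}$. Hence an accepted probe is within distance $e^{-q/8}$ of $\mathcal N(\mathbf c',I)$, and the acceptance probability is at least $1/3$. By Chernoff's bound, fewer than $k$ probes are accepted with probability at most $e^{-k/4}$. Finally, $\sigma_0/\sqrt k$ times a sum of $k$ independent $\mathcal N(\mathbf c',I)$ vectors has law $\mathcal N(\mathbf c,\sigma_0^2I)$. ∎

**The ideal process.** We first analyze Algorithm 2 with exact Gaussian samples, continued for $2M$ rounds. Let $\mathbf z_m$ be the anchor at the start of round $m$, and define

$$\mathbf h_m=\mathbf z_m+\mathbf c_m,\qquad \mathbf y_m=\mathbf h_m-\theta_m\mathbf c_m/T,\qquad f_\sigma(\mathbf x)=\mathbb Ef(\mathbf x+\sigma\mathbf Z).$$

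Then $\mathbf h_{m+1}=\mathbf h_m-\mathbf c_m/T$, so $\mathbf y_m$ is uniform on the segment from $\mathbf h_m$ to $\mathbf h_{m+1}$.

The means of the vectors $\hat{\mathbf c}_I$ cancel the motion of the anchor within a round. Each query is thus $\mathbf y_m$ plus a perturbation of law $\mathcal N(\mathbf 0,\sigma^2I)$. The perturbations are correlated with one another, but jointly independent of the earlier rounds, of $\theta_m$ and $W_m$, and of the oracle's samples.

Let $\Xi=q^2L^2/\epsilon$, so that $\gamma\Xi\le r/q$. Let $E_m$ be the event that every partial sum $\sum_{i\le j}\mathbf g_i$ in round $m$ has norm at most $B\Xi$. If $E_m$ fails, the ideal process replaces $\bar{\mathbf g}_m$ by $\mathbf 0$ in the updates of both $\mathbf z$ and $\mathbf c$.

**Lemma 2** *Given the earlier rounds and $\theta_m$, the vector $\bar{\mathbf g}_m$ is independent of $W_m$, and*

$$\Pr(E_m^c)\le e^{-q},\qquad \|\bar{\mathbf g}_m\|\le\Xi,\qquad \mathbb E\|\bar{\mathbf g}_m\|^2\le10L^2,\qquad \|\mathbb E\bar{\mathbf g}_m-\nabla f_\sigma(\mathbf y_m)\|\le2\epsilon' .$$

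*Proof.* The queries do not depend on $W_m$. Condition on them, so that the $\mathbf g_j$ are independent. Discarding answers longer than $G^2/\epsilon'$ changes each mean by at most $\epsilon'$. Hence $\|\mathbb E\mathbf g_j\|\le2L$ and $\mathbb E\|\bar{\mathbf g}_m\|^2\le4L^2+G^2/B\le10L^2$.

We use the Bernstein form of Pinelis (1994, Theorem 3.4). For independent centered vectors of norm at most $a$ and total variance at most $v$, some partial sum has norm at least $t$ with probability at most $2\exp(-t^2/(2v+2at/3))$. Take $a=2BL^2/\epsilon'$, $v=B^2L^2$ and $t=B\Xi/2$. The exponent is $\Omega(q^2)$ and $2LB\le t$, so $\Pr(E_m^c)\le e^{-q}$. The replacement on $E_m^c$ adds a bias of at most $e^{-q}G^2/\epsilon'\le\epsilon'$. ∎

**Lemma 3** *Let $u(\mathbf c)=1+\|\mathbf c\|^2/r^2$. In the ideal process,*

$$\sum_{m=1}^{2M}\mathbb E\big[u(\mathbf c_m)^q\|\mathbf c_m\|^2\big]\le44M\tau^2\epsilon'^2 .$$

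*Proof.* Let $\Psi=r^2u^{q+1}/(2q+2)$. Then $\nabla\Psi(\mathbf c)=u^q\mathbf c$ and $\nabla^2\Psi\preceq(2q+1)u^qI$. The function $\log u$ is $(1/r)$-Lipschitz and increases with the norm, and $\gamma\|\bar{\mathbf g}_m\|\le r/q$. Therefore $u^q\le e\,u(\mathbf c_m)^q$ on the segment from $\mathbf c_m$ to $\mathbf c_{m+1}$. Dropping the index $m$, Taylor's theorem gives

$$\Psi(\mathbf c_{m+1})-\Psi(\mathbf c)\le u^q\Big(-\frac{\|\mathbf c\|^2}T+\gamma W\langle\mathbf c,\bar{\mathbf g}\rangle+\frac{9q\|\mathbf c\|^2}{T^2}+9q\gamma^2W\|\bar{\mathbf g}\|^2\Big).$$

Condition on the earlier rounds. A Gaussian integral gives $\mathbb EW=u^{-q}$, and integration along the segment gives

$$\tau f_\sigma(\mathbf h_{m+1})-\tau f_\sigma(\mathbf h_m)=-\gamma\,\mathbb E\langle\mathbf c,\nabla f_\sigma(\mathbf y_m)\rangle .$$

By Lemma 2, the expected increment of $\Psi(\mathbf c_m)+\tau f_\sigma(\mathbf h_m)$ is at most

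$$-\frac{u^q\|\mathbf c\|^2}{2T}+2\gamma\epsilon'\|\mathbf c\|+90q\gamma^2L^2\le-\frac{u^q\|\mathbf c\|^2}{4T}+\frac{5\tau^2\epsilon'^2}T .$$

Now sum over $m$. The claim follows because $\Psi$ is minimized at $\mathbf c_1=\mathbf 0$ and $f_\sigma(\mathbf 0)-\inf f\le\Delta+L\delta\le M\tau\epsilon'^2/T$. ∎

**Stationarity.** Lemma 3 gives $\mathbb E\|\mathbf c_{m_0+i}\|^2\le(7\tau\epsilon')^2$ for $0\le i\le T$. The sums below range over $m_0\le m<m_0+T$. The update of the lag yields

$$\frac1T\sum W_m\bar{\mathbf g}_m=\frac1\tau\Big(\mathbf c_{m_0+T}-\mathbf c_{m_0}+\frac1T\sum\mathbf c_m\Big),$$

whose expected norm is at most $21\epsilon'$. Put $p_m=u(\mathbf c_m)^{-q}$. Replacing $W_m\bar{\mathbf g}_m$ by $p_m\nabla f_\sigma(\mathbf y_m)$ introduces a martingale error of expected norm at most $\sqrt{10L^2/T}\le\epsilon'$ and a bias of at most $2\epsilon'$. We also have

$$1-p_m\le\frac{\|\mathbf c_m\|^2}{\tau^2\epsilon^2},\qquad \max_m\|\mathbf y_m-\mathbf z_{m_0}\|\le\|\mathbf c_{m_0}\|+\frac1T\sum\|\mathbf c_m\| .$$

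By Markov's inequality, with probability at least $0.88$,

$$\Big\|\frac1T\sum p_m\nabla f_\sigma(\mathbf y_m)\Big\|\le\frac\epsilon4,\qquad \frac1T\sum p_m\ge\frac12,\qquad \max_m\|\mathbf y_m-\mathbf z_{m_0}\|\le r\le\frac\delta2 .$$

Since $\Pr(\sigma\|\mathbf Z\|>\delta/2)\le e^{-q}$, each $\nabla f_\sigma(\mathbf y_m)$ is then within $2Le^{-q}\le\epsilon/2$ of $\partial_\delta f(\mathbf z_{m_0})$. A convex combination of these vectors has norm at most $\epsilon/2$. Hence $\mathbf z_{m_0}$ is $(\delta,\epsilon)$-stationary.

**From the ideal process to Algorithm 2.** By Lemma 3, some $\|\mathbf c_m\|$ exceeds $r$ with probability at most $M2^{-q}$. On $E_m$, the other arguments of Algorithm 1 have norm at most $2\gamma\Xi\le r$. A probe has no influence on the trajectory before it is used. We may therefore apply Lemma 1 call by call and couple the two processes so that they differ with negligible probability.

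**Implementation with $S$ bits.** For each probe of round $m$, we accumulate its inner product with the contributions of the preceding $qT$ rounds to $\mathbf c_m$. The coefficient of each gradient is known when it arrives. The omitted part is $(1-1/T)^{qT}\mathbf c_{m-qT}$, of norm at most $e^{-q}r$ on the event above. Inner products for a dyadic interval are accumulated during that interval.

We round every number to a multiple of $2^{-q}\sigma_0$ in $[-2^q\sigma_0,2^q\sigma_0]$. Except with negligible probability, all probes have norm at most $q\sqrt d$. Then nothing overflows, and every error is a negligible multiple of $\sigma_0$. The stored numbers influence the trajectory only through coin flips, whose probabilities are $(1/\sigma_0)$-Lipschitz in each number. Rounding and truncation thus change the trajectory with negligible probability.

At any time the state holds $O(qTk)$ numbers of $O(q)$ bits each, the bit $W_m$, and the acceptance bits of $O(q)$ samples. This is $O(q^6\kappa L^2/\epsilon^2)\le S$ bits.

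Each query is the anchor plus an offset determined by the state and the tape. The difference of two consecutive queries therefore has the form required by Definition 2. We replace any offset longer than $\delta$ by $\mathbf 0$, which makes the optimizer $\delta$-local. This happens with negligible probability, because an ideal offset is a vector of norm at most $2r$ plus an $\mathcal N(\mathbf 0,\sigma^2I)$ perturbation.

The answer at $\mathbf x_0$ is ignored. At round $m_0$ the optimizer removes its offset and stops moving. It makes at most $MB+1$ queries, and substituting the parameters gives the stated bound. ∎

### B.2 Proof of Theorem 2

We construct a function $F$ and show that certain trajectories hardly move its last main coordinate. We then force every optimizer with small state to follow such a trajectory.

#### Step 1: The function $F$

Fix an integer $J\ge2$ and set

$$\Lambda=20J,\qquad A=5\Lambda^3,\qquad r_j=4^jA,\qquad P=4r_J,\qquad K=4^{J-1}.$$

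A point is $z=(y_0,\dots,y_J,a^1,\dots,a^K)\in\mathbb R^n$, with main coordinates $y_j$ and *blocks* $a^k\in\mathbb R^b$. Let $u$ equal one on the main coordinates and zero on the blocks.

The *levels* are $j=0,\dots,J-1$. Let $\phi_j$ be the continuous $P$-periodic function that is the identity on $[-r_j,r_j]$ and affine on $[r_j,P-r_j]$. Its second slope $-\lambda_j$ satisfies $\sum_j\lambda_j\le1/5$. Put $\gamma_j(\alpha)=\max\{4r_j-2\alpha,0\}$, and let $\operatorname{clip}(x;c,\gamma)$ be the projection of $x$ onto $[c-\gamma,c+\gamma]$.

Let $\mathcal P$ be the set of at most $3^J$ vectors $p\in\mathbb R^{J+1}$ with $p_j=s_j\prod_{i<j}(1-s_i)$, where $s_j\in\{0,1,-\lambda_j\}$ for $j<J$ and $s_J=1$. A *record* consists of a vector $\bar p\in\mathcal P$ and, for each level, integers $0\le\bar Y_j<P$ and $|\bar D_j|\le r_j$. Choose $b=O(J^2)$ and a map from $\{\pm1\}^{b-3}$ onto the set of records.

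A *codeword* is a vector $(\xi_1,\xi_2,\xi_1\xi_2,\xi_1m)$ with $\xi_1,\xi_2\in\{\pm1\}$ and $m\in\{\pm1\}^{b-3}$. It carries the record of $m$. Exactly one of any sign vector and its negative is a codeword.

For a block $a$, let $\alpha(a)=\min_i|a_i|$. If $\alpha(a)>0$, write $\operatorname{sign}(a)=\pm v$ with $v$ a codeword, and let $\tau(a)=\pm\alpha(a)$ with the same sign. Using the record carried by $v$, define

$$c_j(a)=\bar Y_j+\frac{\tau(a)(\bar p_j-\bar p_J)}A-\sum_{j<i<J}\operatorname{clip}\big(\bar D_i;0,\gamma_i(\alpha(a))\big).$$

If $\alpha(a)=0$, put $c_j(a)=0$.

Set $w_J=y_J$. For $j=J-1,\dots,0$, put $\zeta_j=y_j-w_{j+1}$, start from $D=0$, and apply

$$D\leftarrow\operatorname{clip}\big(D;\ \phi_j(\zeta_j-c_j(a^k)),\ \gamma_j(\alpha(a^k))\big)\qquad\text{for }k=1,\dots,K. \tag{2}$$

Call the result $D_j$, and let $w_j=w_{j+1}+D_j$. Finally, $F=w_0=y_J+\sum_jD_j$.

Throughout (2) we have $|D|\le r_j$. A block with $\alpha\le r_j$ leaves $D$ unchanged, and we call it *idle* at level $j$. A block with $\alpha\ge2r_j$ overwrites $D$, and we call it *full* at level $j$.

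**Lemma 4** *The function $F$ is continuous and piecewise affine, with $F(z+su)=F(z)+s$ and $|F-y_J|\le r_J/3$. In the norm $\|\cdot\|_\infty$, the functions $F$ and $D_j$ are $\Lambda$-Lipschitz, and so is $\zeta_j-c_j(a^k)$ while the signs of $a^k$ are fixed. The pieces of $F$ have at most $\exp(O(J^2+J\log n))$ distinct gradients.*

*Proof.* A block is idle near every boundary between orthants, which gives continuity. The $\zeta_j$ and $D_j$ are invariant along $u$, and $\sum_{j<J}r_j\le r_J/3$.

At most one clipped term of $c_j$ varies at a time, so $c_j$ is $3$-Lipschitz on each orthant. On an affine piece, $D_j$ equals either $0$ or $\phi_j(\zeta_j-c_j(a^k))\pm\gamma_j(\alpha(a^k))$ for one $k$. Hence

$$\nabla w_j=s_j\nabla y_j+(1-s_j)\nabla w_{j+1}+o_j,\qquad s_j\in\{0,1,-\lambda_j\}.$$

Here $o_j$ is supported on one block coordinate, has norm at most $5$, and takes $O(n3^J)$ possible values. It follows that $\|\nabla w_j\|_1\le e^{1/5}(6J+1)\le9J$, which gives the Lipschitz bounds. The recursion also gives the count, and shows that $\nabla_yF\in\mathcal P$. ∎

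#### Step 2: Long steps hide the higher levels

The *record of $z$* is given by $\bar p=\nabla_yF(z)$, $\bar Y_j=\lfloor y_j-y_J\rfloor\bmod P$ and $\bar D_j=\lfloor D_j(z)\rfloor$. Its *clock* is

$$k(z)=1+\max\{k:\|a^k\|_\infty>1\},\qquad \max\emptyset=0 .$$

Let $\Omega$ be the set of points near which $F$ is affine and the record and clock are constant. This set is open, invariant along $u$, and of full measure.

A finite sequence $z_0,z_1,\dots$ is *admissible* if each of its steps has $z_t\in\Omega$, $k_t:=k(z_t)\le K$ and

$$z_{t+1}=z_t+\eta_t\big(\nabla F(z_t)/A+v_t\big)+e_t,\qquad \eta_t\in\mathbb R,\quad\|e_t\|_\infty\le1, \tag{3}$$

where $v_t$ is a codeword that carries the record of $z_t$ and is placed in block $k_t$.

The gradient $\nabla F(z_t)$ vanishes on the blocks $k\ge k_t$. After step $t$, block $k_t$ is therefore within $2$ of $\eta_tv_t$ in every entry, and all later blocks are within $2$ of zero.

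**Lemma 5** *If $|\eta_t|>2$, then at $z_{t+1}$ the number $\zeta_j-c_j(a^{k_t})$ is within $r_j/2$ of $P\mathbb Z$ for every level $j$.*

*Proof.* The block $a=a^{k_t}$ of $z_{t+1}$ carries the record of $z_t$, and $|\tau(a)-\eta_t|\le2$. Write $\alpha=\alpha(a)$ and

$$\varepsilon_j=D_j(z_{t+1})-\operatorname{clip}(\bar D_j;0,\gamma_j(\alpha)).$$

By (3), at $z_{t+1}$ the number $y_j-y_J-\bar Y_j-\tau(a)(\bar p_j-\bar p_J)/A$ is congruent modulo $P$ to some $\beta_j$ with $|\beta_j|\le4$. Thus $\zeta_j-c_j(a)$ is congruent to

$$\mu_j=\beta_j-\sum_{i>j}\varepsilon_i .$$Let $j^*$ be the least level at which $a$ is not full, with $j^*=J$ if there is none. In the latter case $|\mu_{J-1}|\le4$.

Suppose $j^*<J$, so that $|\eta_t|\le3r_{j^*}$. Let $z'$ be $z_{t+1}$ with the blocks $k\ge k_t$ set to zero. Lemma 4 gives, for every $j$,

$$|D_j(z')-\bar D_j|\le1+\Lambda(1+\Lambda|\eta_t|/A)\le\nu:=5\Lambda^24^{j^*}.$$

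Block $a$ is idle at the levels $j>j^*$, so $|\varepsilon_j|\le\nu$ there. At level $j^*$,

$$D_{j^*}(z_{t+1})=\operatorname{clip}\big(D_{j^*}(z');\phi_{j^*}(\mu_{j^*}),\gamma_{j^*}(\alpha)\big),$$

and hence $|\varepsilon_{j^*}|\le\max\{\nu,|\mu_{j^*}|\}$. For every level $j\ge j^*-1$ we obtain

$$|\mu_j|\le8+2J\nu\le44J\Lambda^24^j\le r_j/2 .$$

In both cases it remains to descend through the full levels. If $j<j^*$ and $|\mu_j|\le r_j$, then $\varepsilon_j=\phi_j(\mu_j)=\mu_j$. Therefore $\sum_{i\ge j}\varepsilon_i=\beta_j$ and $|\mu_{j-1}|\le8$. Downward induction finishes the proof. ∎

The *rank* of step $t$ is the largest level $j$ with $|\eta_t|\ge3r_j$, or $-1$ if there is none.

**Lemma 6** *If step $t$ has rank at least $j\ge0$ and $t<t'\le t+4^j$, then $k_{t'}>k_t$. Moreover, near $z_{t'}$ the function $F$ depends only on $y_0,\dots,y_j$ and on the blocks $k\ge k_t$.*

*Proof.* We use induction on $j$. By splitting at intermediate steps of rank at least $j$, we may assume that all steps strictly between $t$ and $t'$ have rank below $j$.

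*A drift bound.* Fix $s$ and $s'$ with $t\le s<s'\le t'$. Consider a coordinate that is either some $y_i$ with $i\ge j$, or belongs to a block whose index is below the clock at all times $s+1,\dots,s'-1$. We claim that between $z_{s+1}$ and $z_{s'}$ it changes by at most

$$E:=28\Lambda4^j. \tag{4}$$

The codewords do not touch this coordinate. Suppose that the gradient touches it in a step of rank $i\ge0$. That step has $|\eta|<12A4^i$, and by induction the gradient does not touch the coordinate in the next $4^i$ steps. The numbers $4^i$ over all such steps therefore sum to at most $2\cdot4^j$. The at most $4^j$ steps of rank $-1$ have $|\eta|<3A$. So the steps that touch the coordinate have total $|\eta|$ at most $27A4^j$. Multiplying by $\Lambda/A$ and adding the errors $e$ proves (4). Note that $2+E\le r_j/4$ and $\Lambda E<r_j/2$.

*The blocks.* By (4) and induction on time, block $k_t$ stays within $r_j/4$ of $\eta_tv_t$ up to time $t'$. The clock therefore stays above $k_t$, and this block has $\alpha>2r_j$.

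For $k>k_t$, let $s$ be the last time in $[t,t']$ with $k_s\le k$. If $s=t'$, block $k$ has entries of size at most $1$ at time $t'$. Otherwise, by (4), it is then within $r_j/4$ of $\eta_sv_s$ if $k_s=k$, and of zero if $k_s<k$. When $k_s=k$ we have $s>t$, and so $|\eta_s|<3r_j$.

Two facts follow at time $t'$. Every block after $k_t$ is idle above level $j$. Every block $k\ge k_t$ with $\alpha(a^k)\ge r_j$ was written at some step $s\in[t,t')$, has the same signs at times $s+1$ and $t'$, and has stayed below the clock since then.

*Level $j$.* Take such a block $k$. At both times $s+1$ and $t'$, the later blocks are idle above level $j$, so setting them to zero does not change $\zeta_j$. Every remaining coordinate on which $\zeta_j-c_j(a^k)$ depends obeys (4). By Lemmas 4 and 5, at time $t'$ this number is within $r_j/2+\Lambda E<r_j$ of $P\mathbb Z$.

Near $z_{t'}$, block $k_t$ overwrites $D$ in (2). From that block onward, every block that is not idle has its center at $\zeta_j$ plus a function of that block alone. Clipping commutes with a common translation. Hence $D_j-\zeta_j$ depends only on the blocks $k\ge k_t$, and

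$$w_j=y_j+(D_j-\zeta_j)$$

depends only on these blocks and $y_j$. Block $k_t$ is also full at every lower level, so the earlier blocks have no effect there either. ∎

Fix $z_0\in\Omega$ with $\|z_0\|_\infty\le1/4$. Define $z_1$ by (3), with $\eta_0=3r_{J-1}$ and $e_0$ uniform on $[-1/2,1/2]^n$. By Lemma 6, every admissible continuation has $\partial F/\partial y_J=0$ at times $1,\dots,K$. Consequently,

$$|y_J(z_t)|\le r_{J-1}\qquad\text{for }1\le t\le K+1. \tag{5}$$

#### Step 3: Putting the codewords into the gradient

Define, on $\mathbb R^3$,

$$\chi(x)=\min_{x'\in\mathbb Z^3}\ \max_{\xi_1,\xi_2\in\{\pm1\}}\langle(\xi_1,\xi_2,\xi_1\xi_2),\,x-x'\rangle .$$

This function is piecewise affine, takes values in $[0,3/2]$, and almost everywhere has a gradient of the form $(\xi_1,\xi_2,\xi_1\xi_2)$.

Fix one string $m$ for each record, and let $0<\iota\le1/(2A)$. For $z\in\Omega$ with $k(z)\le K$, write $a=a^{k(z)}$, let $m$ be the string of the record of $z$, and put

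$$H_0(z)=A\iota\,\chi\Big(\iota^{-1}\big(a_1+\langle m,(a_4,\dots,a_b)\rangle,\ a_2,\ a_3\big)\Big),\qquad H(z)=\min\{H_0(z),\operatorname{dist}(z,\Omega^c)\}.$$

Elsewhere put $H=0$. Then $0\le H\le1$, and $H$ is invariant along $u$. Almost everywhere, $\nabla H_0/A$ is a codeword in block $k(z)$ that carries the record of $z$. The function $H$ is $A\sqrt b$-Lipschitz, because a segment either stays in one component of $\Omega$ or meets $\Omega^c$.

Write $\pi(z)=\nabla(F+H_0)(z)/A$ wherever $H_0$ is locally affine. This is a direction allowed in (3). It belongs to a finite set $\Pi$ of size $\exp(O(J^2+J\log n))$ that does not depend on $\iota$.

Call $z$ *regular* if $\operatorname{dist}(z,\Omega^c)>2A\iota$ and, when $k(z)\le K$, the function $H_0$ is affine near $z$. At a regular point with $k(z)\le K$, we have $\nabla(F+H)=A\pi(z)$. Within any bounded set, the measure of the irregular points tends to zero as $\iota\to0$.

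#### Step 4: The instance

Let $J$ be the largest integer with $4^J\le c_1Q/\ell^5$, for a small absolute constant $c_1$. For large $C$, we have $2\le J\le\ell$ and $n=J+1+Kb\le d/2$. Set

$$\beta=2\epsilon\sqrt{J+1},\qquad h=\frac{\Delta}{3\beta r_J}.$$

Let $U$ be a uniformly random orthogonal $d\times d$ matrix, and let $V$ consist of its first $n$ columns. Define

$$z(\mathbf x)=z_1+V^\top\mathbf x/h,\qquad f(\mathbf x)=\beta h\max\{(F+H)(z(\mathbf x)),\,-2r_J\}.$$

The Lipschitz constant of $f$ is at most $\beta(\Lambda+A\sqrt b)\le L_1:=C_1\ell^5\epsilon\le L$, for an absolute constant $C_1$. The initial gap is at most $3\beta hr_J=\Delta$.

Suppose that $|y_J(z(\mathbf x))|\le r_{J-1}$. The hypothesis on $\Delta$ gives $\delta/h\le r_J$. By Lemma 4, we have $F+H>-2r_J$ on a neighborhood of the $\delta$-ball around $\mathbf x$. Every element of $\partial_\delta f(\mathbf x)$ thus has inner product $\beta$ with $Vu$, and so has norm at least $2\epsilon$. The condition on $y_J$ is convex in $\mathbf x$, so it suffices to verify it at the iterates.

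The sample function is $\xi f/p$, with $\xi\sim\text{Bernoulli}(p)$. Take $p=1$ in case (a) and $p=L_1^2/G^2$ in case (b). Assumption 2 holds in both cases. Call a query *informative* if $\xi=1$. Since $K\ge c_1Q/(16\ell^5)$, we have $Np\le K/10$ for large $C$. With probability at least $0.9$, fewer than $K$ queries are informative. We condition on such coins and on the optimizer's tape.

Let $\lambda=C_2\sqrt{S+\ell^2}$ for a large constant $C_2$. By the definition of $Q$, a sufficiently small $c_1$ ensures that

$$h\ge10\rho\lambda/\sqrt d .$$

We now describe three events, each of probability at least $0.99$.

*(i) All iterates are regular.* Given $U$, the answer sequences with values in $\{\mathbf 0\}\cup(\beta A/p)V\Pi$ produce only finitely many possible iterates. This finite set depends on neither $e_0$ nor $\iota$. Since $e_0$ has a density, the probability that $z(\cdot)$ maps all of these iterates to regular points tends to $1$ as $\iota\to0$. By dominated convergence, we can fix $\iota$ so that this probability, averaged over $U$, the tape and the coins, is at least $0.99$.

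*(ii) The steps have the form (3).* Let $t$ be the last informative time before $t'$. The answers in between are zero, so $\mathbf x_{t'}-\mathbf x_t$ is a function of $\mathsf s_t$ and $\mathbf g_t$.

Fix $t'$, a value of $\mathsf s_t$, and $\pi\in\Pi$, and let $X$ be the resulting displacement. Pad $\pi$ with zeros, and write

$$U^\top X=\eta\pi+X',\qquad X'\perp\pi .$$

The vector $X$ depends on $U$ only through $U\pi$. Conditionally on $U\pi$, the vector $X'$ is therefore uniform on a sphere in $\pi^\perp$. By concentration on the sphere, except with probability $2ne^{-\lambda^2/2}+e^{-\Omega(d)}$, both of the following hold:

- each of the first $n$ coordinates of $X'$ has size at most $\lambda\|X'\|/\sqrt{d-1}$;
- the last $d-n$ coordinates of $X'$ have norm at least $\|X'\|/2$.

We take a union bound over the $N2^S|\Pi|\le\exp(O(S+\ell^2))$ choices, using $S\le d/C$ and $d\ge C\ell^5$.

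For the choice that actually occurs, locality places both iterates within $\rho$ of the range of $V$. The last $d-n$ coordinates of $X'$ then have norm at most $2\rho$, so $\|X'\|\le4\rho$ and

$$\|V^\top X-\eta\pi\|_\infty\le h .$$

After division by $h$, this is (3). Up to the first informative query, the iterates are independent of $U$ and have norm at most $\rho$. The same estimate holds for them with $\eta=0$.

*(iii) At the $i$-th informative query, the clock is at most $i+1$.* Consider an auxiliary run. At its $i$-th informative query $\mathbf x$, let $z'$ be $z(\mathbf x)$ with the blocks after $i+1$ set to zero. The answer is $(\beta A/p)V\pi(z')$ if $\pi(z')$ is defined and $k(z')\le i+1$, and $\mathbf 0$ otherwise.

By induction, this $i$-th query depends only on the columns of $V$ belonging to the main coordinates and to blocks $1,\dots,i$. It lies within $\rho$ of their span. Given those columns, every later column is uniform on a sphere in a space of dimension at least $d/2$. Its inner product with the query is below $h/4$ in absolute value, except with probability $2e^{-\lambda^2/2}$. We take a union bound over informative queries and columns.

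The blocks after the first have entries of size at most $3/4$ in $z_1$. At the $i$-th informative query, all blocks after $i$ therefore have entries of size below $1$. The clock is then at most $i+1\le K$, and passing to $z'$ does not change $\pi$.

*Conclusion.* Suppose that all three events hold, and use induction on $t'\le N$. Consider the sequence consisting of $z_0$, $z_1$, the points $z(\mathbf x_t)$ at the informative times $t<t'$, and $z(\mathbf x_{t'})$. It is admissible and has at most $K+1$ steps. By (5), we have $|y_J(z(\mathbf x_{t'}))|\le r_{J-1}$. The floor $-2r_J$ is therefore inactive at $\mathbf x_{t'}$, and the true answer there equals the auxiliary one. This continues the induction.

Overall, with probability at least $0.87$, no point in the convex hull of the iterates is $(\delta,\epsilon)$-stationary. By averaging, some fixed pair $(U,e_0)$ gives the required instance. ∎
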